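# Does the Rank Really Decrease on Average? A Product Inequality for Oversmoothing Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Oversmoothing in graph neural networks is increasingly measured by continuous relaxations of the rank of the features: the effective, stable and numerical rank. The rank of a product never exceeds the rank of a factor, but the relaxations lose this property. We ask whether they keep it on average. We prove that for each of the three relaxations $R$, all nonzero real matrices $X,W$, and a Haar orthogonal matrix $Q$,

$$\mathbb E\log\big(R(XQW)-1\big)\le \log\big(\min\{R(X),R(W)\}-1\big).$$

The scale matters: for the numerical rank, no positive power can replace the logarithm, even with Gaussian weights. We also prove that the relative nuclear-norm distance to the matrices of rank at most $k$ decreases in expectation, for every $k$. In linear graph convolutional networks of any finite depth and width, rotation-invariant weights therefore lower all three rank metrics on average. By contrast, they raise the geometric mean of the relative energy, by a factor of at most $3.6$ in total.

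## 1 Introduction

Message-passing graph neural networks (GNNs) tend to produce nearly collinear node features as they get deeper. This phenomenon, called oversmoothing, was first quantified by energies that measure the distance from the dominant eigenspace of the aggregation matrix (Oono & Suzuki, 2020; Cai & Wang, 2020). Roth & Liebig (2023) traced it to a collapse of the rank. Zhang, Deidda, Higham & Tudisco (2026) then proposed measuring it by continuous relaxations of the rank, and found that these fall with depth even when the energies do not.

The rank has a property that makes it a natural measure of lost information: $\operatorname{rank}(XW)\le\min\{\operatorname{rank}X,\operatorname{rank}W\}$. What one linear layer destroys, the next cannot restore. The relaxations do not share this property, since multiplying an ill-conditioned matrix by its inverse restores all of them. Ipsen & Saibaba (2024) study this failure for the numerical rank. Zhang et al. (2026, Section 5.1) remark in passing that the rank decreases on average, without specifying the average or proving the claim. We ask: **do the rank relaxations satisfy the product inequality on average, and for which average?**

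The results we know concern the limit of infinite depth. Long products of random matrices approach rank one (Daneshmand et al., 2020), at rates given by Lyapunov exponents (Newman, 1986; Haas et al., 2026). Linear GNNs behave similarly (Chen et al., 2025; Zhang et al., 2026). These results do not compare one layer with the next. The layerwise principle of Feng et al. (2022) does, but it rests on the product inequality for the algebraic rank.

Our contributions are the following:

- We prove a product inequality for all three relaxations, with no constant and no restriction on the dimensions or singular values (Theorem 4.1). The monotone quantity is $\log(R-1)$, which is also the transform that Zhang et al. correlate with accuracy in their Table 1.
- We show that the mean numerical rank can increase, and that no positive power can replace the logarithm in all dimensions (Proposition 3.1). On the logarithmic scale we find the optimal guaranteed decrease (Theorem 4.5).
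- We prove that the whole vector of normalized singular values becomes more concentrated on average, in the sense of majorization (Theorem 4.3).
- We show that, in linear GNNs, random weights move rank and energy in opposite directions, and we give two-sided, dimension-free estimates of both effects (Theorem 5.1).

The proofs use two tools. One is a subharmonicity property of the nuclear norm. The other is an inequality for ellipsoids, proved with a monotone flow.

## 2 Background

### 2.1 Linear Graph Convolutions with Isotropic Weights

Let $A\in\mathbb R^{N\times N}$ be the symmetrically normalized adjacency matrix of a connected graph with self-loops (Kipf & Welling, 2017). Let $u$ be its unit dominant eigenvector, so that $Au=u$, and put $\mathcal P=uu^\top$. A linear graph convolutional network (GCN) of width $d\ge2$ computes

$$X^{(l+1)}=AX^{(l)}W^{(l)},\qquad X^{(l)}\in\mathbb R^{N\times d}.$$

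**Definition 2.1.** A random real matrix $Z$ with $d$ rows is *isotropic* if $Z\neq0$ almost surely and $OZ$ has the law of $Z$ for every orthogonal $O$.

Examples are matrices with i.i.d. centred Gaussian entries, and the matrices $QW$ with $W\ne0$ fixed. Here and below, $Q$ is Haar distributed on $O(d)$. Every isotropic law is a mixture of laws of the second kind. If $X\neq0$ is fixed, then $XZ\ne0$ almost surely.

We write $z_1,\dots,z_d$ for the rows of $Z$, and $z_j^\perp$ for the component of $z_j$ orthogonal to $z_1$. The Euclidean norm is $|\cdot|$ and the digamma function is $\psi$.

### 2.2 Oversmoothing Metrics

Let $X\ne0$ have singular values $s_1\ge s_2\ge\cdots$. Its nuclear norm is $\|X\|_*=\sum_i s_i$, and we put $p_i(X)=s_i/\|X\|_*$. We use the terminology of Zhang et al.:

$$\mathrm{Erank}(X)=\exp\Big(-\sum_i p_i\log p_i\Big),\quad \mathrm{StabRank}(X)=\frac{\|X\|_*^2}{\|X\|_F^2},\quad \mathrm{NumRank}(X)=\frac{\|X\|_F^2}{\|X\|_2^2}.$$

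The first is due to Roy & Vetterli (2007). The third is called the stable rank by Ipsen & Saibaba. Each equals $1$ exactly when $X$ has rank one. We set $\log0=-\infty$.

We also use

$$\tau_k(X)=\sum_{i>k}p_i(X),\qquad E_{\rm rel}(X)=\frac{\|(I-\mathcal P)X\|_F^2}{\|\mathcal PX\|_F^2}.$$

The first is the relative nuclear-norm distance from $X$ to the matrices of rank at most $k$. The second is the relative energy, whose decay is the subject of Theorem 4.1 of Zhang et al.

## 3 Plain Averages: Where They Fail

The most direct reading of "decreases on average" is false. All proofs are in Appendix A.

**Proposition 3.1.** *Let $W$ be a $d\times d$ standard Gaussian matrix.*

1. *If $A$ has an eigenvalue $\lambda_2\neq1$ with $\lambda_2^2>(d-2)/(d-1)$, then some $X$ satisfies $\mathbb E\log\mathrm{NumRank}(AXW)>\log\mathrm{NumRank}(X)$. In particular, $\mathbb E\,\mathrm{NumRank}(AXW)>\mathrm{NumRank}(X)$.*
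2. *For every $\theta>0$ and all sufficiently large $d$, some $X$ satisfies*
$$\mathbb E\big(\mathrm{NumRank}(XW)-1\big)^\theta>\big(\mathrm{NumRank}(X)-1\big)^\theta.$$
3. *Let $\tau^{(\alpha)}=1-s_1^\alpha/\sum_is_i^\alpha$. The supremum of $\mathbb E\,\tau^{(\alpha)}(XW)/\tau^{(\alpha)}(X)$ over $X$ of rank two is at least $1$ for $\alpha=1$, and exceeds $1$ for every $\alpha>1$.*

Thus a whole GCN layer can raise the mean numerical rank when the spectral gap is small. Part 3 shows that the share of the squared Frobenius norm outside the top singular direction can also grow in expectation.

## 4 The Product Inequality on Average

Our main result gives a scale on which all three metrics behave like the rank.

**Theorem 4.1.** *Let $X\in\mathbb R^{N\times d}$ and $W\in\mathbb R^{d\times m}$ be nonzero. For each $R\in\{\mathrm{Erank},\mathrm{StabRank},\mathrm{NumRank}\}$,*

$$\mathbb E\log\big(R(XQW)-1\big)\le\log\big(\min\{R(X),R(W)\}-1\big).$$

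*Consequently, $\mathbb E\log(R(XZ)-1)\le\log(R(X)-1)$ for every isotropic $Z$.*

Equality holds when $W$ is orthogonal. We obtain the theorem from two stronger statements.

### 4.1 The Effective Rank and the Stable Rank

**Lemma 4.2.** *For $W\neq0$, the function*

$$\Phi(s)=\mathbb E\log\|\operatorname{diag}(s)\,QW\|_*,\qquad s\in[0,\infty)^d\setminus\{0\},$$

*is finite and Schur-convex. That is, it is symmetric, and it does not decrease when two coordinates move apart with their sum fixed.*

Without the logarithm, this would follow from convexity and symmetry, as in Marshall & Proschan (1965). The logarithm destroys convexity of the integrand, and we use subharmonicity instead. Averaging logarithms of norms over rotations in this way is an idea of Herman (1983); see also Avila & Bochi (2002).

When $W$ has rank one, the lemma follows from Theorem 3.1 of Kovalev (2026), which states that the geometric mean of $|Xq|$ over unit vectors $q$ is an orthogonally invariant norm of $X$. In that case every rank metric of $XQW$ equals $1$, so our question requires general $W$.

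Differentiating $\Phi$ gives information on the whole normalized spectrum.

**Theorem 4.3.** *Let $X\ne0$ be fixed and let $Z$ be isotropic. Then*

$$\mathbb E\,\tau_k(XZ)\le\tau_k(X)\qquad\text{for every }k,$$

*that is, $\mathbb E\,p(XZ)$ majorizes $p(X)$. Moreover,*

$$\mathbb E\log\mathrm{Erank}(XZ)\le\log\mathrm{Erank}(X),\qquad \mathbb E\log\mathrm{StabRank}(XZ)\le\log\mathrm{StabRank}(X).$$

By Proposition 3.1(3), the case $k=1$ admits no constant smaller than $1$, even for Gaussian weights. It also fails if the singular values are raised to any power larger than $1$ before normalization.

The theorem makes loss of rank hard to reverse. For independent isotropic weights, $\tau_k(XW^{(0)}\cdots W^{(l-1)})$ is a nonnegative supermartingale. The maximal inequality then gives, for $a>0$,

$$\mathbb P\Big(\sup_l\ \tau_k(XW^{(0)}\cdots W^{(l-1)})\ge a\Big)\le\frac{\tau_k(X)}a .$$

### 4.2 The Numerical Rank

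The numerical rank involves squared singular values, so it needs a different argument.

**Lemma 4.4.** *Let $B\neq0$ be a positive semidefinite $d\times d$ matrix and let $q$ be a uniform unit vector. Then*

$$\mathbb E\Big[\operatorname{tr}B-\frac{|Bq|^2}{q^\top Bq}\Big]\le(d-1)\exp\big(\mathbb E\log q^\top Bq\big).$$

The left side is proportional to the second intrinsic volume of the ellipsoid with support function $\sqrt{q^\top Bq}$. The classical bound on that volume uses the arithmetic mean of the support function. The lemma replaces it by the geometric mean.

For a unit vector $w$ with $X^\top w\neq0$, define

$$\nu_w(X)=\frac{\|X(I-vv^\top)\|_F^2}{|X^\top w|^2},\qquad v=\frac{X^\top w}{|X^\top w|}.$$

The numerator is at least $\sum_{i\ge2}s_i^2$ and the denominator is at most $s_1^2$. Both bounds are attained at a top left singular vector, so

$$\mathrm{NumRank}(X)-1=\min_w\nu_w(X).\tag{1}$$

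For isotropic $Z$, put

$$\delta(Z)=\mathbb E\log\frac{(d-1)\,|z_1|^2}{\sum_{j\ge2}|z_j^\perp|^2}.$$

**Theorem 4.5.** *Let $Z$ be isotropic. Then $\delta(Z)\in[0,\infty]$, and $\delta(Z)=0$ exactly when $ZZ^\top$ is almost surely a multiple of the identity. Whenever $X^\top w\ne0$,*

$$\mathbb E\log\nu_w(XZ)\le\log\nu_w(X)-\delta(Z).\tag{2}$$

*In particular, for every $X\neq0$,*

$$\mathbb E\log\big(\mathrm{NumRank}(XZ)-1\big)\le\log\big(\mathrm{NumRank}(X)-1\big)-\delta(Z).\tag{3}$$

*If $Z=QW$ with $W$ fixed of rank at least two, then $\delta(Z)$ is the largest constant for which (3) holds for all $X$.*

## 5 Rank and Energy Move in Opposite Directions

We now compare a linear GCN with the weight-free propagation $Y_l=A^lX^{(0)}$. Let $c_0=\gamma+\log2<1.28$, where $\gamma$ is Euler's constant. For isotropic $Z$, put

$$g(Z)=\mathbb E\log\big(|z_1|^2/|z_2^\perp|^2\big).$$

This is twice the gap between the first two Lyapunov exponents of an i.i.d. product of copies of $Z$, when these are finite (Newman, 1986). For square Gaussian weights, $g=\psi(d/2)-\psi((d-1)/2)\sim1/d$.

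**Theorem 5.1.** *Let $X^{(0)}$ be fixed and let the weights be independent and isotropic, not necessarily identically distributed. Suppose that $l\ge1$, that $Y_l$ has rank at least two, and that $\mathcal PY_l\ne0$.*

1. *For each of the three relaxations, $\mathbb E\log(R(X^{(l)})-1)\le\log(R(Y_l)-1)$.*
2. *If $G_l=\sum_{k<l}g(W^{(k)})$ is finite, then*
$$-2c_0-2\log\mathrm{NumRank}(Y_l)\ \le\ \mathbb E\log\frac{\mathrm{NumRank}(X^{(l)})-1}{\mathrm{NumRank}(Y_l)-1}+G_l\ \le\ c_0.$$
3. *The relative energy satisfies*
$$0\le\mathbb E\log\frac{E_{\rm rel}(X^{(l)})}{E_{\rm rel}(Y_l)}\le c_0.$$

At any depth, the weights multiply the geometric mean of the energy by a factor between $1$ and $e^{c_0}<3.6$. They multiply that of $\mathrm{NumRank}-1$ by at most $\min\{1,e^{c_0-G_l}\}$. In this model the energy reflects the graph and the input, while the rank also records the conditioning of the weights. A fall in rank without a fall in energy can therefore be caused by the weights alone.

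If the input is also isotropic and independent of the weights, we can apply Theorem 4.1 with left factor $A^l$. Then $\mathbb E\log(R(X^{(l)})-1)$ is at most $\log(R(A^l)-1)$, and at most its value for the same network without aggregation.

For a fixed input, aggregation can raise every rank metric. For example, if $Au_2=\lambda_2u_2$ with $|u_2|=1$ and $0<|\lambda_2|<1$, then $A$ maps $[u,\ u_2/\lambda_2]$ to a matrix with orthonormal columns. However, a quantity lying between rank and energy decreases on average across each complete layer.

**Corollary 5.2.** *Let the weights be independent and isotropic, let $\mathcal PX^{(0)}\ne0$, and put $\lambda=\|A(I-\mathcal P)\|_2$. Then $\mathrm{NumRank}-1\le\nu_u\le E_{\rm rel}$, and*

$$\mathbb E\big[\log\nu_u(X^{(l+1)})\,\big|\,X^{(0)},\dots,X^{(l)}\big]\le\log\nu_u(X^{(l)})+2\log\lambda-\delta(W^{(l)}).$$

## 6 Conclusion

The three rank relaxations used to measure oversmoothing inherit the product inequality once the factors are in random relative position and $R-1$ is averaged geometrically. The metrics are not equally robust. The effective and stable rank are also monotone on the scale $\log R$, while the numerical rank is not. When numerical ranks are averaged over random initializations, it is therefore safer to average $\log(\mathrm{NumRank}-1)$ than to transform the averaged metric.

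## A Proofs of the Main Results

### A.1 Preliminaries

An isotropic $Z$ has the law of $QZ$, with $Q$ independent of $Z$. By conditioning, it suffices to prove our inequalities for $Z=QW$ with $W$ fixed. We then write $B=WW^\top$ and let $q^\top$ be the first row of $Q$, so that $|z_1|^2=q^\top Bq$.

Write $X^\top X=OS^2O^\top$, with $O$ orthogonal and $S=\operatorname{diag}(s_1,\dots,s_d)$. The matrices $XZ$ and $SO^\top Z$ have the same nonzero singular values. In statements about singular values, we may therefore take $X=S$.

**Lemma A.1.** *(a) If $C\neq0$ is positive semidefinite on $\mathbb R^n$ and $y$ is a uniform unit vector, then*

$$-c_0\le\mathbb E\log y^\top Cy-\log(\operatorname{tr}C/n)\le0.$$

*(b) For $X\ne0$ and $Z=QW$,*

$$0\le\mathbb E\log\|XZ\|_F^2-\log\|X\|_F^2-\mathbb E\log|z_1|^2\le c_0,$$

*with equality on the left if $X$ has rank one.*

*Proof.* (a) The upper bound is Jensen's inequality. For the lower bound, diagonalize $C$. Concavity of the logarithm gives $\mathbb E\log y^\top Cy\ge\log\operatorname{tr}C+\mathbb E\log y_1^2$. Finally, $\mathbb E\log y_1^2=\psi(1/2)-\psi(n/2)\ge-c_0-\log n$, because $\psi(1/2)=-\gamma-2\log2$ and $\psi(x)\le\log x$.

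(b) We have $\|SZ\|_F^2=\sum_is_i^2|z_i|^2$, and the rows are identically distributed. Concavity gives the lower bound, with equality if only $s_1$ is nonzero. Jensen's inequality gives $\mathbb E\log\|SZ\|_F^2\le\log(|s|^2\operatorname{tr}B/d)$. Part (a) with $C=B$ now gives the upper bound. ∎

The integrands defining $\delta$ and $g$ are bounded below by $\log(|z_1|^2/\|Z\|_2^2)$. By part (a), this is integrable for every isotropic $Z$. Hence $\delta$ and $g$ are well defined in $(-\infty,\infty]$.

### A.2 Proof of Proposition 3.1

Let $X_\varepsilon=\operatorname{diag}(1,\varepsilon t_2,\dots,\varepsilon t_d)$, where $\sum_jt_j^2=1$ and $0<\varepsilon<1$. Then $\mathrm{NumRank}(X_\varepsilon)-1=\varepsilon^2$. For any $Z$ with $z_1\ne0$, first-order perturbation of the simple top eigenvalue of $z_1^\top z_1$ gives

$$\|X_\varepsilon Z\|_2^2=|z_1|^2+\varepsilon^2\sum_{j\ge2}t_j^2\frac{\langle z_j,z_1\rangle^2}{|z_1|^2}+O(\varepsilon^4).$$

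Subtracting this from $\|X_\varepsilon Z\|_F^2$, we obtain

$$\lim_{\varepsilon\to0}\frac{\mathrm{NumRank}(X_\varepsilon Z)-1}{\varepsilon^2}=\xi:=\frac{\sum_{j\ge2}t_j^2|z_j^\perp|^2}{|z_1|^2}.\tag{4}$$

Now let $Z=W$ be Gaussian. The variables $|z_1|^2\sim\chi^2_d$ and $|z_j^\perp|^2\sim\chi^2_{d-1}$ are independent. Thus $\mathbb E\xi=(d-1)/(d-2)$, which is infinite for $d=2$.

*Part 1.* Let $u_2$ be a unit eigenvector for $\lambda_2$, and take $X=ue_1^\top+\varepsilon u_2e_2^\top$. By (4) with $t_2=1$, the ratio $\log\mathrm{NumRank}(AXW)/\log\mathrm{NumRank}(X)$ tends to $\lambda_2^2\xi$. This limit has mean larger than $1$. Fatou's lemma gives the first claim for small $\varepsilon$, and Jensen's inequality gives the second.

*Part 2.* Take all $t_j$ equal. Then $\xi$ is the quotient of independent variables distributed as $\chi^2_{(d-1)^2}/(d-1)^2$ and $\chi^2_d/(d-1)$. For fixed real $\beta$,

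$$\mathbb E(\chi_n^2/n)^\beta=1+\beta(\beta-1)/n+O(n^{-2}).$$

Hence

$$\mathbb E\xi^\theta=\Big(1-\frac1d\Big)^{\theta}\Big(1+\frac{\theta(\theta+1)}d\Big)+O(d^{-2})=1+\frac{\theta^2}d+O(d^{-2}).$$

This exceeds $1$ for large $d$, and Fatou's lemma applies again.

*Part 3.* Take $t_2=1$. Both $X_\varepsilon$ and $X_\varepsilon W$ have rank two, so (4) gives $\tau^{(\alpha)}(X_\varepsilon W)/\tau^{(\alpha)}(X_\varepsilon)\to\xi^{\alpha/2}$. Moreover,

$$\mathbb E\xi^{1/2}=\frac{\sqrt2\,\Gamma(d/2)}{\Gamma((d-1)/2)}\cdot\frac{\Gamma((d-1)/2)}{\sqrt2\,\Gamma(d/2)}=1.$$

Since $\xi$ is not constant, $\mathbb E\xi^{\alpha/2}>1$ for $\alpha>1$. Fatou's lemma gives both claims. ∎

### A.3 Proof of Lemma 4.2

Let $Z=QW$. Finiteness follows from $\|SZ\|_*\ge s_i|z_i|$ and Lemma A.1(a). Symmetry follows from isotropy. Fix $a=(s_1+s_2)/2$ and $s_3,\dots,s_d$. For $b\in\mathbb C$, define the real matrix

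$$M(b)=\begin{pmatrix}a+\operatorname{Re}b&\operatorname{Im}b\\ \operatorname{Im}b&a-\operatorname{Re}b\end{pmatrix}\oplus\operatorname{diag}(s_3,\dots,s_d).$$

Since $M((s_1-s_2)/2)=S$, it suffices to show that $\mathbb E\log\|M(b)Z\|_*$ is a nondecreasing function of $|b|$.

*Step 1: for fixed $Z$, the function $F(b)=\log\|M(b)Z\|_*$ is subharmonic.* Combine the first two rows of a real matrix into one complex row, writing $z=z_1+iz_2$. The complex row of $M(b)Z$ is $az+b\bar z$.

Let $K$ be a real matrix of the same size as $Z$, with $\|K\|_2\le1$, rows $k_j$, and complex row $k=k_1+ik_2$. Put

$$\zeta_K(b)=(az+b\bar z)\,\bar k^\top,\qquad \eta_K=\sum_{j\ge3}s_j\langle k_j,z_j\rangle.$$

Then $\langle K,M(b)Z\rangle_F=\operatorname{Re}\zeta_K(b)+\eta_K$.

Rotating the first two rows of $K$ multiplies $\zeta_K$ by an arbitrary phase. Negating the remaining rows changes the sign of $\eta_K$. Neither operation changes $\|K\|_2$. Duality of the nuclear and spectral norms therefore gives

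$$\langle K,M(b)Z\rangle_F\le|\zeta_K(b)+\eta_K|\le|\zeta_K(b)|+|\eta_K|\le\|M(b)Z\|_*.$$

The maximum of the left side over $K$ equals the right side. Hence

$$F(b)=\max_{\|K\|_2\le1}\log|\zeta_K(b)+\eta_K|.$$

Each $\zeta_K(b)+\eta_K$ is a holomorphic function of $b$. Thus $F$ is a supremum of functions satisfying the sub-mean inequality, and satisfies it too. It is also upper semicontinuous, so it is subharmonic.

*Step 2: averaging.* Circular means of a subharmonic function are nondecreasing in the radius (Ransford, 1995, Section 2.6). Let $O_\varphi$ rotate the first two coordinates by the angle $\varphi$. Then $M(be^{2i\varphi})=O_\varphi M(b)O_\varphi^\top$. By isotropy, $\mathbb EF(b)$ depends only on $|b|$. Therefore

$$\mathbb EF(r)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}F(re^{i\varphi})\,d\varphi,$$

which is nondecreasing in $r\ge0$. Fubini's theorem applies because $F$ is bounded above on each circle, uniformly in $Q$. ∎

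### A.4 Proof of Theorem 4.3

*Majorization.* The function $\tau_k$ is bounded and is continuous at nonzero matrices. We may therefore assume $s_1\ge\dots\ge s_d>0$. Replacing $W$ by another matrix with the same $WW^\top$, we may also assume that $W$ has full column rank.

Let $Y=SZ$. Then $Y^\top Y$ is positive definite, and $\|Y\|_*=\operatorname{tr}\big((Z^\top S^2Z)^{1/2}\big)$ is smooth in $s$. Define

$$\rho=\frac{(YY^\top)^{1/2}}{\|Y\|_*}.$$

This $d\times d$ matrix has eigenvalues $p_i(Y)$, padded with zeros. Differentiation gives

$$s_i\,\partial_i\log\|Y\|_*=\frac{\big(Y(Y^\top Y)^{-1/2}Y^\top\big)_{ii}}{\|Y\|_*}=\rho_{ii}\in[0,1].$$

We can thus differentiate under the expectation, obtaining $\mu_i:=\mathbb E\rho_{ii}=s_i\,\partial_i\Phi(s)$.

By Lemma 4.2, $\partial_i\Phi\ge\partial_j\Phi$ whenever $s_i\ge s_j$. Hence $\mu_i/p_i(X)$ is nonincreasing in $i$. The differences $\mu_i-p_i(X)$ sum to zero, and are first nonnegative and then nonpositive. Their partial sums are therefore nonnegative.

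By Ky Fan's inequality, any $k$ diagonal entries of $\rho$ sum to at most the sum of its $k$ largest eigenvalues. Consequently,

$$\sum_{i\le k}p_i(X)\le\sum_{i\le k}\mu_i\le\mathbb E\sum_{i\le k}p_i(Y),$$

which is the claim.

*Effective rank.* The Shannon entropy $H$ is concave and symmetric, and so does not increase under majorization. Thus

$$\mathbb EH(p(Y))\le H(\mathbb E\,p(Y))\le H(p(X)).$$

*Stable rank.* Apply Lemma 4.2 repeatedly to move all the mass of $s$ into its first coordinate. This gives

$$\mathbb E\log\|XZ\|_*\le\Phi(\|X\|_*e_1)=\log\|X\|_*+\mathbb E\log|z_1|.$$

Lemma A.1(b) gives $\mathbb E\log\|XZ\|_F\ge\log\|X\|_F+\mathbb E\log|z_1|$. Subtract the second inequality from the first and multiply by two. ∎

### A.5 Proof of Lemma 4.4

First let $B$ be positive definite. For $x\ne0$, put

$$h(x)=\sqrt{x^\top Bx},\qquad T(x)=\frac{|Bx|^2}{x^\top Bx},\qquad V(x)=\operatorname{tr}B-T(x).$$

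Expectations are taken at $x=q$. We must show that

$$J(B):=\log\mathbb EV-\mathbb E\log h^2\le\log(d-1).$$

Direct differentiation gives $V=h\,\Delta h$, where $\Delta$ is the Euclidean Laplacian. Since $h$ is homogeneous of degree one, on the unit sphere we have $\Delta h=\mathcal Lh$, with $\mathcal L=\Delta_{\mathbb S}+(d-1)$ and $\Delta_{\mathbb S}$ the spherical Laplacian. The operator $\mathcal L$ is symmetric for the uniform measure.

Deform $B$ along $B_t=(B^{-1}+tI)^{-1}$, $t\ge0$, and let $h,T,V$ now refer to $B_t$. Since $\dot B_t=-B_t^2$, we have $\dot h=-Th/2$. It follows that

$$\frac{d}{dt}\mathbb E\log h^2=-\mathbb ET,\qquad \frac d{dt}\mathbb EV=\frac d{dt}\mathbb E[h\mathcal Lh]=2\,\mathbb E[\dot h\,\mathcal Lh]=-\mathbb E[TV].$$

The sum $T+V=\operatorname{tr}B_t$ is constant on the sphere. Therefore

$$\frac d{dt}J(B_t)=\frac{\mathbb ET\,\mathbb EV-\mathbb E[TV]}{\mathbb EV}=\frac{\operatorname{Var}(T)}{\mathbb EV}\ge0.$$

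The functional $J$ is scale invariant, and $tB_t\to I$ as $t\to\infty$. Hence $J(B)\le J(I)=\log(d-1)$.

For singular $B$, apply the result to $B+\varepsilon I$ and let $\varepsilon\downarrow0$. Use bounded convergence on the left side of the lemma and monotone convergence on the right. ∎

### A.6 Proofs of Theorems 4.5 and 4.1

Let $Z=QW$, and let $\Pi$ be the projection onto the orthogonal complement of $z_1$. In the notation of Section A.5,

$$|z_1|^2=h(q)^2,\qquad \sum_{j\ge2}|z_j^\perp|^2=\|Z\Pi\|_F^2=\|W\|_F^2-\frac{|WW^\top q|^2}{|W^\top q|^2}=V(q).$$

*The sign of $\delta$.* If $W$ has rank one, then $V=0$ and $\delta=\infty$. Otherwise,

$$\delta(Z)=\big[\log(d-1)-J(B)\big]+\big[\log\mathbb EV-\mathbb E\log V\big].$$

Both brackets are nonnegative, by Lemma 4.4 and Jensen's inequality.

If $\delta=0$, then $V$, and hence $T$, is almost surely constant. The function $T$ is continuous off $\ker B$ and takes each nonzero eigenvalue of $B$ as a value. So $B$ is a multiple of a projection of some rank $k\ge2$. For such $B$,

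$$\delta=f(k)-f(d),\qquad f(x)=\psi(x/2)-\log(x-1).$$

The function $f$ is strictly decreasing, since for $y>1/2$,

$$\psi'(y)=\sum_{n\ge0}\frac1{(y+n)^2}<\sum_{n\ge0}\frac1{(y+n)^2-1/4}=\frac1{y-1/2}.$$

Thus $\delta=0$ exactly when $B$ is a multiple of $I$.

*Inequalities (2) and (3).* By isotropy, we may assume that $X^\top w=\beta e_1$ with $\beta>0$. Let $X'=X(I-e_1e_1^\top)$, so that $\nu_w(X)=\|X'\|_F^2/\beta^2$. Since $w^\top XZ=\beta z_1$ and $z_1\Pi=0$,

$$\nu_w(XZ)=\frac{\|X'Z\Pi\|_F^2}{\beta^2|z_1|^2}.$$

Condition on $q$, which fixes $z_1$ and $\Pi$. The conditional law of the last $d-1$ rows of $Z\Pi$ is invariant under $O(d-1)$. Their Gram matrix has trace $V(q)$, so its conditional mean is $V(q)I/(d-1)$. Therefore

$$\mathbb E[\nu_w(XZ)\mid q]=\nu_w(X)\,\frac{V(q)}{(d-1)\,h(q)^2}.$$

The conditional Jensen inequality gives (2). Taking $w$ to be a minimizer in (1) for $X$ gives (3).

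*Optimality.* Take $X_\varepsilon$ as in Section A.2, with every $t_j=(d-1)^{-1/2}$. The limit $\xi$ in (4) then satisfies $\mathbb E\log\xi=-\delta(Z)$. Also,

$$\frac{\mathrm{NumRank}(X_\varepsilon Z)-1}{\varepsilon^2}\ge\frac{s_2(X_\varepsilon Z)^2}{\varepsilon^2s_1(X_\varepsilon Z)^2}\ge\frac{s_2(W)^2}{(d-1)\,s_1(W)^2}>0.$$

Fatou's lemma therefore applies to the logarithm of the left side, and shows that the lower limit of its mean is at least $-\delta(Z)$. This proves Theorem 4.5. ∎

*Proof of Theorem 4.1.* For the numerical rank, the bound by $R(X)$ follows from (3). For the other two metrics, it follows from Theorem 4.3 and Jensen's inequality, because $x\mapsto\log(e^x-1)$ is increasing and concave. The bound by $R(W)$ follows from $R(XQW)=R(W^\top Q^\top X^\top)$, since $Q^\top$ is Haar distributed. ∎

### A.7 Proofs of Theorem 5.1 and Corollary 5.2

The product $Z=W^{(0)}\cdots W^{(l-1)}$ is isotropic, and $X^{(l)}=Y_lZ$.

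*Part 1* is Theorem 4.1 applied to $Y_l$.

*Part 2.* Let $x,y$ be linearly independent row vectors. Apply isotropy to their Gram–Schmidt basis. This shows that right multiplication by $W^{(k)}$ multiplies $|y^\perp|/|x|$ by a factor whose law does not depend on $x,y$, and whose logarithm has mean $-g(W^{(k)})/2$. By independence, $g(Z)=G_l$.

As before, condition so that $Z=QW$. Given $q$, the quantity $|z_2^\perp|^2$ is a quadratic form of trace $V(q)$, evaluated at a uniform unit vector of $q^\perp$. Lemma A.1(a) gives $\delta(Z)\ge g(Z)-c_0$. The upper bound now follows from (3).

For the lower bound, let $D(M)=\sum_{i<j}s_i(M)^2s_j(M)^2$. We have

$$s_1^2\sum_{j\ge2}s_j^2\le D(M)\le\|M\|_F^2\sum_{j\ge2}s_j^2,$$

and hence

$$\frac{\mathrm{NumRank}(M)-1}{\mathrm{NumRank}(M)^2}\le\frac{D(M)}{\|M\|_F^4}\le\mathrm{NumRank}(M)-1.\tag{5}$$

The number $D(M)$ is the sum of the principal $2\times2$ minors of $MM^\top$. Thus $D(SZ)=\sum_{i<j}s_i^2s_j^2|z_i\wedge z_j|^2$, where each area $|z_i\wedge z_j|$ has the law of $|z_1||z_2^\perp|$. Concavity of the logarithm gives

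$$\mathbb E\log D(Y_lZ)\ge\log D(Y_l)+\mathbb E\log|z_1|^2+\mathbb E\log|z_2^\perp|^2.$$

Together with the upper bound in Lemma A.1(b), this yields

$$\mathbb E\log\frac{D(Y_lZ)}{\|Y_lZ\|_F^4}\ge\log\frac{D(Y_l)}{\|Y_l\|_F^4}-g(Z)-2c_0.$$

Apply the right inequality in (5) to $Y_lZ$ and the left one to $Y_l$. Averaging over $W$ finishes the proof.

*Part 3.* Apply Lemma A.1(b) to $(I-\mathcal P)Y_l$ and to the rank-one matrix $\mathcal PY_l$, and subtract. The terms $\mathbb E\log|z_1|^2$ cancel. ∎

*Proof of Corollary 5.2.* Let $v=X^\top u/|X^\top u|$. The columns of $X(I-vv^\top)$ are orthogonal to $u$, so

$$X(I-vv^\top)=(I-\mathcal P)X(I-vv^\top).$$

Since $|X^\top u|=\|\mathcal PX\|_F$, this gives $\nu_u\le E_{\rm rel}$. The lower bound on $\nu_u$ is (1). Replacing $X$ by $AX$ leaves $X^\top u$ unchanged, so the same identity gives $\nu_u(AX)\le\lambda^2\nu_u(X)$. Now apply (2) to $AX^{(l)}$, conditionally on the previous layers. ∎

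## B Limitations

For the effective and stable rank we prove monotonicity of geometric means. We have not decided whether the arithmetic means also satisfy $\mathbb E\,R(XZ)\le R(X)$.

Isotropy covers centred Gaussian and orthogonal initializations. It excludes trained weights and the nonnegative weights studied by Zhang et al. Our results give a mechanism that separates rank from energy, but they do not establish that it causes the behaviour of trained networks. We report no experiments.

In a nonlinear GCN with independent isotropic weights, the results of Section 4 still apply, conditionally, to each step from $AX^{(l)}\neq0$ to $AX^{(l)}W^{(l)}$. They do not apply to the activation, which can increase even the algebraic rank.
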